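# UNIVERSALITY OF SPARSE-VIEW ISOTROPIC TOTAL VARIATION TOMOGRAPHY AND AVERAGE-CASE LOWER BOUNDS FOR SPLIT BREGMAN ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xu proved that the gradient-descent-based split Bregman iteration converges to the total variation reconstruction from X-ray data whenever that reconstruction is unique. We study what rate can be added to this theorem under Gaussian noise. We use isotropic total variation with zero boundary values on a grid of width $2n+1$, with $n$ large. The parallel-beam scanner is fixed, measures the row, column and diagonal sums, and has sufficiently fine detectors in any further views.

For every image, noise level, regularization parameter and admissible step size, the mean distance to the solution set after $k$ steps from zero is at least a positive, instance-dependent multiple of $k^{-\gamma}$, where $\gamma=2^{-n^c}$. Solving the linear systems exactly does not help. Under a strict step-size condition, the gradient-descent-based iteration attains the exponent $2^{-n^C}$. For a particular real-valued image and inverse-polynomial noise, no reconstruction map with Lipschitz constant at most $2^{n^c}$ achieves relative error $0.7$ with probability above $1/2+o(1)$. The lower bounds come from a universality property: the reconstruction can be made to compute the sign of any even integer form in suitable linear coordinates of small noise.

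**Key words.** Split Bregman iteration, total variation, sparse-view X-ray computed tomography, average-case lower bound, universality.

**AMS subject classifications.** 65K05, 65R32, 90C25, 92C55

## 1. Introduction

Sparse-view X-ray computed tomography reduces the dose by scanning at few angles. In a pixel basis, the measurements of an image $f^\dagger$ are

$$g=Pf^\dagger+\sigma\xi, \tag{1.1}$$

where $P\in\mathbb R^{M\times N}$ contains the intersection lengths of rays and pixels, and $\xi$ is a standard Gaussian vector. Since $P$ has a large kernel, one commonly minimizes the total variation (TV) energy

$$E_g(f)=\|\nabla f\|_1+\frac\lambda2\|Pf-g\|^2. \tag{1.2}$$

The split Bregman method of Goldstein and Osher [11] is a standard solver for (1.2). Cai, Osher and Shen [5] proved its convergence when the subproblems are solved exactly. Chen and Xu [7] studied two variants that avoid the large linear system, the gradient-descent-based (GDSB) and the linearized (LSB) split Bregman iterations. By their Theorem 4.6, both the energies and the images of GDSB converge if the minimizer is unique. Their experiments use Gaussian noise.

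In this work, we ask how far that theorem can be made quantitative. For the energies, the rate $O(k^{-1/2})$ follows from standard arguments [8]. The images behave very differently. For the TV and scanners of Subsection 2.1, and for large $n$, we prove the following.

- For **every** $f^\dagger$ and $\sigma>0$, the mean image error of GDSB started at zero decays no faster than $k^{-\gamma}$ with $\gamma=2^{-n^c}$. The same holds for the exact iteration, and for LSB with its multipliers retained (Theorem 4.2).
- Under a strict step-size condition, GDSB achieves the exponent $2^{-n^C}$ (Theorem 4.3). Thus its best possible exponent is $2^{-n^{\Theta(1)}}$.
- For one real-valued image and inverse-polynomial noise, these iterations stagnate for doubly exponential time with high probability, provided their penalties are at least $1/n$. On that image, no map with Lipschitz constant at most $2^{n^c}$ finds the minimizer appreciably more often than a map that ignores the data (Theorem 4.4).

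The matrix $P$ is never adapted to the example. The whole construction is carried by the data, and it can make the minimizer depend on the sign of an arbitrary even integer form in the noise (Theorem 3.5).

Several earlier results are related. Convergence exponents that deteriorate with the dimension appear as upper bounds for semialgebraic fixed-point problems [4], and exponentially small exponents occur in error bounds for specially built matrix inequalities [14]. Bastounis, Hansen and Vlačić [2] proved computational barriers for TV problems with specially built measurement matrices. In discrete tomography, three lattice directions already cause NP-hardness [10] and worst-case instability [1], and three-way line-sum polytopes are universal [9]. We know of no earlier average-case lower bound of the present kind for a fixed X-ray geometry.

We borrow three ideas. Products of difference operators give images with zero projections [12]. Convex constraints can simulate circuits of additions and squarings [15]. A curved constraint acts as a squaring gate at small scales [13].

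Section 2 fixes the model and the iterations. Section 3 contains the construction, Section 4 the bounds, and Section 5 the conclusions.

## 2. The model and the split Bregman iterations

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the scanner and may change between occurrences. Unmarked norms are Euclidean.

### 2.1. Images and scanners

Pixels are unit squares centered at the points of $\Omega=\{-n,\dots,n\}^2$, so $N=(2n+1)^2$. Images vanish outside $\Omega$. For each *stencil* $x\in\{-n-1,\dots,n\}^2$, put

$$\nabla f(x)=\big(f(x+e_1)-f(x),\ f(x+e_2)-f(x)\big),\qquad \|\nabla f\|_1=\sum_x|\nabla f(x)|.$$

Since $\|f\|_\infty\le\|\nabla f\|_1$, the set $\mathrm{Sol}(g)$ of minimizers of (1.2) is nonempty and compact.

A *view* consists of the rays $\omega\cdot x\in\rho\mathbb Z$, where $|\omega|=1$. A *scanner* is a fixed list of $m\ge3$ views in distinct directions, subject to two conditions.

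**(S1)** The horizontal and vertical views are present, with $\rho\le1$ and no ray along a pixel edge. The view parallel to $(1,1)$ is present and contains every *diagonal* $x_1-x_2=j$, $j\in\mathbb Z$.

**(S2)** Every other view, called *oblique*, has $\rho\le1/\sqrt2$.

The matrix $P$ has a row for each ray meeting the image square, so $M\le Cn$. Any finite set of angles containing $0^\circ$, $45^\circ$ and $90^\circ$ gives a scanner with common spacing $1/\sqrt2$. This includes sixty angles in steps of $3^\circ$, as in [7].

### 2.2. A common form of the iterations

Write $E_g(f)=\Phi(Kf)+Q(f)$, where $Q$ is a convex quadratic with Hessian $H$. Starting from $f^0=0$ and $s^0=0$, iterate

$$\begin{cases}
z^{k+1}=\operatorname{prox}_\Phi(Kf^k+s^k),\\
B(f^{k+1}-f^k)=-Q'(f^k)-K^T(Kf^k+s^k-z^{k+1}),\\
s^{k+1}=s^k+Kf^{k+1}-z^{k+1}.
\end{cases}\tag{2.1}$$

After rescaling the auxiliary variables, this covers three methods.

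- **GDSB:** $K=\sqrt\mu\,\nabla$, $\Phi=\|\cdot\|_1/\sqrt\mu$, $Q=\frac\lambda2\|P\cdot-g\|^2$ and $B=I/\alpha$.
- **Exact split Bregman:** the same choices, except that $B=K^TK+H$.
- **LSB:** $K=(\sqrt{\beta_1}\,\nabla;\sqrt{\beta_2}\,P)$, $\Phi(z)=\|z_1\|_1/\sqrt{\beta_1}+\frac\lambda2\|z_2/\sqrt{\beta_2}-g\|^2$, $Q=0$ and $B=I/\alpha$.

The positive numbers $\mu,\beta_1,\beta_2$ are the *penalties*. Parameters are *admissible* if $B\succeq K^TK+H$, which is the step-size condition in [7].

Algorithm 3.1 of [7] also deletes $K^Ts^k$ from the LSB image update, using the identity $K^Ts^k=0$. That identity holds for an exact image update, but after the deletion one has $K^Ts^k=-(B-K^TK)f^k$. We therefore keep the multipliers, as in [7, (3.40)].

Put $G=K^TK$ for the exact method and $G=I/\alpha$ otherwise. The following is a perturbed version of the energy estimate in [5, 7].

**LEMMA 2.1.** *Consider two runs of (2.1) with the same admissible parameters and arbitrary starting points. In the second run, add a fixed vector $r$ to the right side of the image update. Denote differences between the runs by a subscript $e$, and put $V_k^2=\|f_e^k\|_G^2+\|s_e^k\|^2$. Then*

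$$V_{k+1}^2+\|f_e^{k+1}-f_e^k\|^2_{B-K^TK-H}+\|Kf_e^k-z_e^{k+1}\|^2\le V_k^2+2\|r\|\|f_e^{k+1}\|. \tag{2.2}$$

*In particular, $V_k\le V_0+2k\|G^{-1/2}\|\|r\|$.*

*Proof.* Let $q=Kf_e^k+s_e^k-z_e^{k+1}$ and $\Delta=f_e^{k+1}-f_e^k$. Monotonicity of $\partial\Phi$ gives $\langle q,z_e^{k+1}\rangle\ge0$. Together with $s_e^{k+1}=q+K\Delta$, this yields

$$2\langle q,Kf_e^{k+1}\rangle\ge\|s_e^{k+1}\|^2-\|s_e^k\|^2+\|q-s_e^k\|^2-\|K\Delta\|^2.$$

Multiply $B\Delta=-Hf_e^k-K^Tq-r$ by $2f_e^{k+1}$ and insert this bound. We obtain (2.2) with $f_e^{k+1}$ measured by $B+H$ in $V_{k+1}$, and $f_e^k$ measured by $B-H$ in $V_k$. Now use $B-H\preceq G\preceq B+H$. The last assertion follows from $\|f_e^{k+1}\|\le\|G^{-1/2}\|V_{k+1}$. $\square$

## 3. Arithmetic circuits in tomographic data

We use nonnegative images made of isolated pixels and of pairs of pixels touching at a corner. TV is linear on an isolated pixel, while each pair contributes a Euclidean norm and hence a dual variable on the unit circle. Null images of $P$ will impose prescribed linear relations on these dual variables.

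### 3.1. Null images of the projection matrix

The first lemma replaces a pixel by a cluster that no oblique view sees. Write $P_{\rm ob}$ for the oblique part of $P$. Call $b\in\mathbb Z^2$ an *$\epsilon$-shift* if $\operatorname{dist}(\omega_l\cdot b,\rho_l\mathbb Z)\le\epsilon$ for every oblique view $l$.

**LEMMA 3.1.** *There are $\bar x\in\mathbb Z^2$, $\epsilon_0>0$ and integer images $\chi_1,\chi_2$ with disjoint finite supports $C_1,C_2$, depending only on the scanner, with the following properties.*

*(a) The image $\chi_a$ equals $1$ at its anchor $\bar x+e_a$. Except for the two anchors, any two points of $C_1\cup C_2$ lie on diagonals at least $5$ apart.*

*(b) If $x,x',x''\in C_1\cup C_2$ and $x_1-x_2'=x_1''-x_2''$, then $x=x'=x''$. In particular, distinct points have distinct rows and distinct columns.*

*(c) Let $b$ be an $\epsilon_0$-shift with $C_a+b\subset\Omega$. Then $P_{\rm ob}\chi_a(\cdot-b)=0$, and every $f$ supported on $C_a+b$ is within $C\|P_{\rm ob}f\|$ of a multiple of $\chi_a(\cdot-b)$.*

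*Proof.* In an oblique view, the projection of pixel $x$ is a vector $\Pi(\omega\cdot x)$ of samples of a trapezoid. If $a_1\ge a_2>0$ are the absolute values of the components of $\omega$, the trapezoid is positive on $|t|<(a_1+a_2)/2$ and constant on $|t|\le(a_1-a_2)/2$. Thus $\Pi$ is nonzero and piecewise affine. Adding $\rho$ to its argument only shifts the samples.

On an open affine piece, write $\Pi(t)=\Pi^0+t\Pi^1$. Either $\Pi^1=0$, or $\Pi^0$ and $\Pi^1$ are independent. Indeed, if one ray lies on a sloping side, its neighbor toward the center also meets the pixel, because $\rho\le a_1$. These two samples have different logarithmic derivatives.

For a view of irrational slope, the group $\{x\in\mathbb Z^2:\omega\cdot x\in\rho\mathbb Z\}$ has rank at most one. The lattice points at break points of $\Pi$ therefore lie on finitely many lines. Choose $\bar x$ so that both anchors avoid these lines for all irrational views. Choose a small $\epsilon_0$ so that their offsets are more than $2m\epsilon_0$ from those break points. Put $k_{a,l}=2$ if view $l$ is irrational and $\Pi^1\ne0$ at anchor $a$, and put $k_{a,l}=1$ otherwise.

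There are arbitrarily long $\epsilon_0$-shifts $v$ with $|\omega_l\cdot v|\le\epsilon_0$, and with $\omega_l\cdot v=0$ if the slope $s_l$ is rational. To find them, apply Dirichlet's simultaneous approximation theorem to $s_l$ and the numbers $\omega_{l'}\cdot(1,s_l)/\rho_{l'}$, and round the resulting multiple of $(1,s_l)$ to the lattice. Choose such vectors $v_{a,l}$ successively, each much longer than the preceding ones. With $\mathsf T_v$ denoting translation, define

$$\chi_a=\prod_l(I-\mathsf T_{v_{a,l}})^{k_{a,l}}\,\delta_{\bar x+e_a}.$$

Given $x,x',x''$, let $v$ be the longest chosen vector whose coefficients $k,k',k''$ in these points are not all equal. Its contribution to $x_1-x_2'-x_1''+x_2''$ is

$$(k-k'')v_1-(k'-k'')v_2.$$

This has magnitude at least $c|v|$. For an irrational slope that is immediate. For a rational slope, the coefficient pair is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$, and the view is oblique. Hence this contribution dominates all others. If there is no such $v$, the three points coincide or are all anchors, and (b) is checked directly. This proves (b), and the case $x=x'$ proves (a).

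In view $l$, the set $C_a+b$ splits into strings of $k_{a,l}+1$ points along $v_{a,l}$. Different strings meet no common ray. Within a string, either the two projections are equal and nonzero, or the three projections are values of $\Pi^0+t\Pi^1$ at distinct, equally spaced arguments. The kernel on the string is accordingly spanned by $(1,-1)$ or $(1,-2,1)$. The distance to this kernel is at most a constant times the norm of the projection, uniformly in $b$. These kernels do not depend on $b$, and their intersection over all views is spanned by $\chi_a$. This proves (c). $\square$

Let $\mathcal I=\{0,\dots,\ell\}$ be a set of *terminals*. A *relation* is a nonzero vector $w\in\mathbb Z^{\mathcal I}$ with sum zero, together with a *color* $a\in\{1,2\}$. A translate of $C_a$ is a *cluster* of color $a$. We write $\mathbb R^S$ for the images supported on $S$.

**LEMMA 3.2.** *Given a list of relations, put $D=\ell+\sum_w\|w\|_1$. If $n\ge D^C$, there is a disjoint union $S\subset\Omega$ of clusters with the following properties.*

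*(a) Terminal $i$ has two clusters, anchored at $T_i+e_1$ and $T_i+e_2$. The points $T_i$ lie on one diagonal $j_0$, at mutual distances at least $5$. The diagonals $j_0\pm1$ meet $S$ only in these anchors. Apart from these two, any two diagonals meeting $S$ are at least $5$ apart.*

*(b) A pixel whose row, column and diagonal all meet $S$ belongs to $S$.*

*(c) Each relation $w$ of color $a$ has private clusters of that color and an image $h_w\in\ker P$. This image equals $w(i)\chi_a$ on the color-$a$ cluster of terminal $i$. It equals $\pm\chi_a$ on its private clusters, with both signs occurring equally often, and it vanishes elsewhere.*

*(d) Every $f\in\mathbb R^S$ is within $n^C\|Pf\|$ of the span of the $h_w$.*

*Proof.* We first build a point configuration for rows, columns and diagonals. Place terminal $i$ at $(i,i)$. Write

$$w=\sum_{j=1}^k(\delta_{i_j}-\delta_{i_j+\Delta_j}),\qquad \Delta_j\ne0,$$

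adding two canceling terms if needed to make $k\ge2$. Put $t=3\ell$ and $[u,v;s]=\delta_{(u,v)}-\delta_{(u+s,v+s)}$. With new variables $U_j,V_j$ for each relation and indices modulo $k$, define

$$\begin{aligned}
H_w=\sum_{j=1}^k\Big(&[i_j,i_j;\Delta_j]-[i_j,V_j;\Delta_j]-[U_j,i_j;\Delta_j]\\
&+[U_j+t,V_j;\Delta_j-t]+[U_j,V_{j+1}+\Delta_{j+1}-t;t]\Big).
\end{aligned}$$

The first terms sum to $w$ on the terminals. Call the other $8k$ points private. The lines that they use, other than those through terminals, are

- the columns $U_j$, $U_j+t$ and $U_j+\Delta_j$;
- the rows $V_j$, $V_j+\Delta_j-t$ and $V_j+\Delta_j$;
- the diagonals $i_j-V_j$, $U_j-i_j$, $U_j-V_j+t$ and $U_j-V_{j+1}-\Delta_{j+1}+t$.

Treat the variables as indeterminates. Each of these private lines contains exactly two points, with opposite signs, and the lines connect all private points of $H_w$. The contributions to terminal lines also cancel. Hence all row, column and diagonal sums of $H_w$ vanish.

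A used column and a used row meet on a used diagonal only at a point of the configuration. This is clear on diagonal $0$. On each of the four types of private diagonal, comparison of the variables leaves one extra candidate. It would require, respectively,

- the column $i_j+\Delta_j-t$;
- the row $i_j+t$;
- the row $V_j-t$;
- the row $V_{j+1}+\Delta_j+\Delta_{j+1}-t$.

None of these is used, since $0<|\Delta_j|\le\ell$ and $t=3\ell$.

The difference of two distinct points either involves a variable or is a nonzero multiple of $(1,1)$. We want to preserve all the preceding noncoincidences and to separate distinct points by at least $c$ in every oblique view. This imposes $O(D^3)$ conditions on affine functions of the variables. Assign the variables one at a time. Each condition excludes boundedly many values of its last variable, so integers of size $O(D^3)$ suffice.

By Dirichlet's theorem, there is $L\le D^C$, a multiple of a large constant, such that $LR$ is an $\epsilon_0$-shift for every configuration point $R$. Replace each private point $R$ of a color-$a$ relation by $LR+C_a$, and each terminal by both clusters. Put

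$$h_w=\sum_RH_w(R)\,\chi_a(\cdot-LR).$$

Lemma 3.1 and the vanishing line sums give (a) and (c). Since $L$ is large, a coincidence of a row, column and diagonal splits into a coincidence in the configuration and one in $C_1\cup C_2$. The preceding check and Lemma 3.1(b) give (b), because a private diagonal carries only one color.

For (d), no oblique ray through a private cluster meets another cluster. By Lemma 3.1(c), the restriction of $f$ to that cluster is within $C\|Pf\|$ of a multiple of $\chi_a$. The private lines through the anchors show that adjacent multiples are opposite, up to $C\|Pf\|$. After subtracting multiples of the $h_w$, the image is therefore $O(D\|Pf\|)$ on all private clusters. Each row contains at most one pixel of the terminal clusters, so the row sums bound the remaining values. $\square$

### 3.2. A dual certificate

Call $T_i+e_1$ and $T_i+e_2$ the *pair pixels*, and call the other pixels of $S$ *spikes*. Put

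$$u_i(f)=\big(f(T_i+e_1),f(T_i+e_2)\big),\qquad \bar e=(1,1)/\sqrt2.$$

**LEMMA 3.3.** *There is $y^0\in\operatorname{range}P$, with $\|y^0\|\le Cn$, such that $\Psi(f)=\|\nabla f\|_1-\langle y^0,Pf\rangle$ has the following properties.*

*(a) For nonnegative $f\in\mathbb R^S$,*

$$\Psi(f)=\widetilde\Psi(f):=\sum_i\big(|u_i(f)|-\bar e\cdot u_i(f)\big).$$

*(b) Let $\zeta$ be an image with $\|\zeta\|\le n^{-C}$. Suppose that $\zeta\le0$ at the spikes and that each $p_i=\bar e+u_i(\zeta)$ is a unit vector. Then $\Psi(f)\ge\langle\zeta,f\rangle$ for every image $f$. Equality holds exactly when $f\in\mathbb R^S$, $f\ge0$, $\zeta f=0$ at the spikes, and $u_i(f)=|u_i(f)|p_i$ for all $i$.*

*Proof.* Call a diagonal marked if it meets $S$. For each marked $j$, let $\bar p=(1,0)$, $-\bar e$, $(0,1)$ on the stencils of diagonals $j-1$, $j$, $j+1$, respectively. The only conflict is on $j_0$, where we set $\bar p=\bar e$. Put $\bar p=0$ elsewhere. The image $\nabla^T\bar p$ is constant along diagonals.

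Let $b(x)$ count how many of the row and column through $x$ miss $S$, and subtract $1/2$ if $x$ is on diagonal $j_0$. Then $b=0$ on $S$ and $|b|\le2$. Put $\theta=c/N$ with $c$ small, and $\eta=\theta^2/(4N)$. By (S1), the equation

$$P^Ty^0=\nabla^T\bar p-\eta b$$

has a solution with bounded entries. Project that solution onto $\operatorname{range}P$. For nonnegative $f\in\mathbb R^S$, we have $|\nabla f|=\bar p\cdot\nabla f$ at every stencil except the $T_i$, where $\nabla f=u_i(f)$. This proves (a).

Let $\Sigma$ be the set of stencils involving a pixel of $S$. For $h$ vanishing on $S$, put $R(h)=\sum_{x\notin\Sigma}(|\nabla h|-\bar p\cdot\nabla h)(x)$. We claim that

$$R(h)+\eta\langle b,h\rangle\ge\tfrac\eta4\|h\|_\infty. \tag{3.1}$$

Normalize $\|h\|_\infty=1$. The claim is immediate if $R(h)\ge\theta^2$. Otherwise, $\nabla h$ is within $3\theta$ of the ray $\mathbb R_+\bar p$ at every stencil outside $\Sigma$ with $|\bar p|=1$. There are four types of pixels outside $S$.

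1. Suppose $x$ is on an unmarked diagonal other than $j_0$. It is joined to the exterior of $\Omega$ by a staircase using only stencils with $\bar p=0$, since the gaps have width at least $5$. Hence $|h(x)|\le2\theta^2$.
2. Suppose $x$ is on $j_0$ and is not of the form $T_i+e_1+e_2$. The stencil $x-e_2$ is outside $\Sigma$ and has $\bar p=-\bar e$. Hence $h(x)=h(x-e_2+e_1)+O(\theta)=O(\theta)$.
3. Suppose $x$ is on a marked diagonal. Its own stencil is outside $\Sigma$, has $\bar p=-\bar e$, and contains a pixel that is exterior or of type 1. Hence $h(x)\ge-O(\theta)$. Also $b(x)\ge1$, by Lemma 3.2(b).
4. Suppose $x=T_i+e_1+e_2$. Then $b(x)=-1/2$. Its own stencil gives $h(x)\le h(x+e_1)+O(\theta)$, and $x+e_1$ has type 3. These two pixels together contribute at least $\frac12\max\{|h(x)|,|h(x+e_1)|\}-O(\theta)$ to $\langle b,h\rangle$.

The maximum of $|h|$ is attained at a pixel of type 3 or 4. Thus $\langle b,h\rangle\ge\frac12-O(N\theta)\ge\frac14$, which proves (3.1).

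Now define $p$ on $\Sigma$. Set $p(T_i)=p_i$. On the three stencils involving a spike $x$, set $p=(1+\zeta(x)/(2+\sqrt2))\bar p$. Elsewhere set $p=\bar p$. Then $|p|\le1$, and

$$\sum_\Sigma(p-\bar p)\cdot\nabla f=\langle\zeta,f\rangle\qquad(f\in\mathbb R^S).$$

For an arbitrary $f$, let $h$ be its part outside $S$. By (3.1),

$$\Psi(f)-\langle\zeta,f\rangle\ge\sum_\Sigma\big(|\nabla f|-p\cdot\nabla f\big)+\big(\tfrac\eta4-CN\|\zeta\|\big)\|h\|_\infty,$$

with equality when $h=0$. Both terms on the right are nonnegative, and they vanish exactly under the conditions in (b). $\square$

### 3.3. Universality

A *circuit* has $\nu$ input nodes and an ordered list of gates. Gate $i$ computes

$$Z_i=\Big(\sum_jc_{ij}Z_j\Big)^2,\qquad c_{ij}\in\mathbb Z,$$

where $j$ runs over inputs and earlier gates. The output is $Z_{i'}-Z_{i''}$ for two distinct gates. The *size* is the number of nodes plus $\sum|c_{ij}|$.

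Take a reference terminal $0$, one terminal for each input, and three terminals $i,i^+,i^-$ for each gate. With $[i]=\delta_i-\delta_0$, use the relations

$$\begin{aligned}
w_i^\pm&=[i^\pm]\mp\sum_jc_{ij}[j]&&\text{(color 1)},\\
w_i&=[i]-[i^+]-[i^-]&&\text{(color 2)},\\
w_*&=[i']-[i'']&&\text{(color 1)}.
\end{aligned}\tag{3.2}$$

Let $n$ be at least a sufficiently large power of the size. Lemma 3.2 then gives $S$ and null images $h_i^\pm,h_i,h_*$. From now on, $\mathcal O(t)$ denotes a quantity of norm at most $(n(\lambda+1/\lambda))^Ct$.

Put $t_i(f)=f(T_i+e_1)-f(T_i+e_2)$. A combination of the null images with coefficients $z_i^\pm,z_i,z_*$ satisfies, for each gate $j$,

$$t_{j^\pm}=z_j^\pm+z_j,\qquad t_j=-z_j-\sum_ic_{ij}(z_i^+-z_i^-)+w_*(j)z_*.$$

The null image

$$v=h_*+\sum_{j\text{ gate}}w_*(j)(h_j-h_j^+-h_j^-)$$

has $t_i(v)=0$ at every terminal. The preceding equations determine first $z_j^+-z_j^-$, then $z_j-w_*(j)z_*$, and finally $z_j^\pm$. Together with Lemma 3.2(d), they give

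$$\operatorname{dist}(f,\mathbb Rv)=\mathcal O\big(\|Pf\|+\|t(f)\|\big)\qquad(f\in\mathbb R^S). \tag{3.3}$$

Write $v=v^+-v^-$ for the positive and negative parts. For each color, $v$ contains equally many copies of $\chi_a$ and $-\chi_a$. Hence $\varrho:=2\|v^+\|=2\|v^-\|\ge2$.

Choose private anchors $x_\pm$ with $h_*(x_\pm)=\pm1$, and define

$$\bar f=|v|+N^{-1}\mathbf 1_{S\setminus\{x_+,x_-\}},\qquad F_\pm=\bar f\mp v,\qquad g_0=P\bar f+y^0/\lambda. \tag{3.4}$$

The vector $g_0$ lies in $\operatorname{range}P$, so it is the noise-free projection of a real-valued image. The image $F_\pm$ vanishes at $x_\pm$ and is at least $1/N$ elsewhere on $S$. It is within $1/n$ of $2v^\mp$. Thus $F_+$ and $F_-$ have identical projections and are nearly orthogonal.

The unit circle supplies an approximate square. For $a$ near $1/\sqrt2$, put

$$\varphi_a(t)=\sqrt{1-(a+t)^2}-\sqrt{1-a^2},\qquad \kappa=\frac{\varphi_a''(0)}{\varphi_a'(0)}=\frac1{a(1-a^2)}>1,$$

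and define

$$\Gamma_a(t)=\kappa\,\varphi_a^{-1}\big(\varphi_a(t/\kappa)+\varphi_a(-t/\kappa)\big)=t^2+t^4\,\widetilde\Gamma(a,t). \tag{3.5}$$

Here $\widetilde\Gamma$ is analytic near $(1/\sqrt2,0)$, because $\Gamma_a$ is analytic and even.

**PROPOSITION 3.4.** *On a ball $\|\xi\|\le\epsilon$ with $1/\epsilon=\mathcal O(1)$, there are smooth maps*

$$f_\pm(\xi)\in\mathbb R^S,\qquad a_\pm(\xi)\in\mathbb R,\qquad Z_\pm(\xi)\in\mathbb R^\nu.$$

*Their values at zero are $F_\pm$, $1/\sqrt2$ and $0$, and their first two derivatives are $\mathcal O(1)$. Let $o_\pm$ be the circuit output at $Z_\pm$ when every square is replaced by $\Gamma_{a_\pm}$. For $g=g_0+\xi$, the following hold.*

*(a) $\|f_\pm-F_\pm\|\le1/n$ and $\lambda\|Pf_\pm-g\|\le Cn$.*

*(b) The energy $E_g$ has a subgradient of norm at most $|o_\pm|$ at $f_\pm$. If $\pm o_\pm>0$, then $\mathrm{Sol}(g)=\{f_\pm\}$.*

*(c) $|a_+-a_-|^2+\|Z_+-Z_-\|^2=\mathcal O(|o_+|+|o_-|)$.*

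*(d) The derivative $\Lambda=Z_+'(0)$ has a right inverse of norm $\mathcal O(1)$.*

*Proof.* Up to an additive constant, $E_g(f)=\Psi(f)+\frac\lambda2\|P(f-\bar f)-\xi\|^2$. Let $\widetilde E$ be the convex function on $\mathbb R^S$ obtained by replacing $\Psi$ with $\widetilde\Psi$.

For $\xi=0$, its gradient vanishes at $F_\pm$. Its Hessian there is the quadratic form

$$f\longmapsto\sum_i\frac{t_i(f)^2}{2|u_i(F_\pm)|}+\lambda\|Pf\|^2.$$

By (3.3) and $v(x_\pm)=\pm1$, the inverse of this Hessian on $\mathbb R^{S\setminus\{x_\pm\}}$ is $\mathcal O(1)$. The derivatives of $\widetilde\Psi$ up to order four are $\mathcal O(1)$ within distance $1/(2N)$ of $F_\pm$. The implicit function theorem therefore gives, on a ball of the stated size, the unique minimizer $f_\pm(\xi)$ of $\widetilde E$ on this subspace, with the stated derivative bounds. After shrinking the ball by a polynomial factor, (a) holds and $f_\pm$ is positive on $S\setminus\{x_\pm\}$.

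Fix one sign. Put

$$p_i=\frac{u_i(f_\pm)}{|u_i(f_\pm)|},\qquad a_\pm=p_{0,1},\qquad (X_i,Y_i)=p_i-p_0.$$

Then $Y_i=\varphi_{a_\pm}(X_i)$. The gradient $\widetilde E'(f_\pm)$ is a multiple of $\delta_{x_\pm}$. Its inner product with $h_w$ is $\sum_iw(i)X_i$ for color 1 and $\sum_iw(i)Y_i$ for color 2. Only $h_*$ is nonzero at $x_\pm$, so (3.2) gives

$$X_{i^+}=-X_{i^-}=\sum_jc_{ij}X_j,\qquad Y_i=Y_{i^+}+Y_{i^-}.$$

Thus the numbers $\kappa X_i$ evaluate the circuit with gates $\Gamma_{a_\pm}$. Let $Z_\pm$ collect their values at the inputs. Pairing with $h_*$ gives

$$\widetilde E'(f_\pm)=\pm\frac{o_\pm}{\kappa}\,\delta_{x_\pm}. \tag{3.6}$$

Put $\zeta=\lambda P^T(\xi-P(f_\pm-\bar f))=\mathcal O(\|\xi\|)$. By (3.6), $u_i(\zeta)=p_i-\bar e$, and $\zeta$ vanishes at all spikes except that $\zeta(x_\pm)=\mp o_\pm/\kappa$. If this one value is replaced by zero, Lemma 3.3 shows that the result is a subgradient of $\Psi$ at $f_\pm$. This proves the first part of (b).

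If $\pm o_\pm>0$, Lemma 3.3 applies to $\zeta$ itself, so $f_\pm$ minimizes $E_g$. All minimizers have the same projections, so $\zeta$ is a subgradient of $\Psi$ at each of them. Since $\Psi$ is positively homogeneous, each minimizer gives equality in Lemma 3.3(b). It is therefore nonnegative and supported on $S\setminus\{x_\pm\}$. There $E_g-\widetilde E$ is constant, which proves uniqueness.

Convexity of $\widetilde\Psi$ and (3.6) give

$$\lambda\|P(f_+-f_-)\|^2\le\big\langle\widetilde E'(f_+)-\widetilde E'(f_-),f_+-f_-\big\rangle=\mathcal O(|o_+|+|o_-|).$$

Since $p_i=\bar e+u_i(\zeta)$, this proves (c).

For (d), prescribe numbers $\theta_j$ at the inputs. Put $\theta_0=0$, and for each gate put $\theta_i=0$ and $\theta_{i^\pm}=\pm\sum_jc_{ij}\theta_j$. Let $\dot f$ be supported on the pair pixels, with

$$u_i(\dot f)=|u_i(F_+)|\,\theta_i\,(1,-1).$$

Then $\dot\zeta=\widetilde\Psi''(F_+)\dot f$ has pair values $\theta_i(1,-1)$ and is orthogonal to every $h_w$. By Lemma 3.2(d), $\dot\zeta=(P^T\dot y)|_S$ for some $\dot y=\mathcal O(\|\theta\|)$. For $\dot\xi=P\dot f+\dot y/\lambda$, the linearized optimality equation gives $f_+'(0)\dot\xi=\dot f$. Hence $\Lambda\dot\xi$ is $\kappa$ times the prescribed input vector. $\square$

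**THEOREM 3.5.** *Fix a scanner and a nonzero homogeneous polynomial $q\in\mathbb Z[X_1,\dots,X_\nu]$ of even degree. For all sufficiently large $n$ and every $\lambda>0$, there are a real-valued image $f^\dagger$, images $F_\pm$ with $\|F_+-F_-\|\ge\|F_\pm\|>0$, and a surjective linear map $\Lambda:\mathbb R^M\to\mathbb R^\nu$ with the following property.*

*If $\pm q(\Lambda\xi)>0$, then (1.2) with $g=Pf^\dagger+\sigma\xi$ has a unique minimizer for all small $\sigma>0$, and this minimizer tends to $F_\pm$ as $\sigma\to0$.*

*Proof.* Use circuits arranged in levels, where each gate reads only the preceding level. By induction and $4xy=(x+y)^2-(x-y)^2$, every integer form of degree $2^\ell$ has a positive multiple that is an integer combination of nodes at level $\ell$.

Choose $\ell\ge1$ with $2^\ell\ge\deg q$. Let $q_1$ and $q_2$ be such multiples of $q\,\|X\|^{2^\ell-\deg q}$ and $\|X\|^{2^\ell}$. The output $(q_1+q_2)^2-(q_1-q_2)^2$ has degree $2^{\ell+1}\ge4$ and has the sign of $q$ away from zero. If $q$ is constant, the conclusion at $\Lambda\xi=0$ is not asserted, so we take forms to have positive degree throughout.

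Apply Proposition 3.4 and choose $Pf^\dagger=g_0$. By (3.5), $o_\pm=O(\sigma^4)$. Part (c) then shows that both $Z_\pm(\sigma\xi)$ equal $\sigma\Lambda\xi+O(\sigma^2)$. Consequently,

$$o_\pm=\sigma^{2^{\ell+1}}\big(4(q_1q_2)(\Lambda\xi)+o(1)\big),$$

and part (b) completes the proof. $\square$

## 4. Convergence analysis

We now fix one circuit. Identify its two inputs with a complex number $W_0$. Given $W_j=x+\mathrm iy$, three gates produce

$$W_{j+1}=\Gamma_a(x)-\Gamma_a(y)+\mathrm i\big(\Gamma_a(x+y)-\Gamma_a(x)-\Gamma_a(y)\big)=W_j^2+R(a,W_j). \tag{4.1}$$

By (3.5), $R$ and $\partial_aR$ are $O(|W|^4)$, and the derivative of $R$ in $W$ is $O(|W|^3)$. We use $d$ levels and the output $\operatorname{Re}W_d$. The size is $O(d)$, so we may take $d=\lfloor n^{c_1}\rfloor$, where $c_1>0$ depends only on the scanner. For small $W_0$,

$$|W_d|\le(2|W_0|)^{2^d}. \tag{4.2}$$

### 4.1. The mean convergence exponent

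One of $f_\pm$ will be the minimizer, while the other is almost a fixed point. Lemma 2.1 keeps the iterates in a ball around the second one.

**LEMMA 4.1.** *Let $n\ge n_0$, where $n_0$ depends only on the scanner. Consider any of the three iterations with admissible parameters and penalties at least $\beta$. Let $A\ge n^2/\beta$, apply Proposition 3.4 with $\lambda A$ in place of $\lambda$, and put $g=A(g_0+\xi)$. If $o_+o_->0$, then $E_g$ has a unique minimizer $f^*$, and*

$$\|f^k-f^*\|\ge\tfrac14\|f^*\|\qquad\text{whenever }k\max\{|o_+|,|o_-|\}\le1.$$

*Proof.* Multiplying both the image and the data by $A$, and dividing the regularization parameter by $A$, preserves subgradients. Thus one of $Af_\pm$ is the unique minimizer $f^*$. At the other, denoted by $f^\circ$, there is a subgradient $r$ with $k\|r\|\le1$.

Write $r=K^Ts^\circ+Q'(f^\circ)$ with $s^\circ\in\partial\Phi(Kf^\circ)$. Then $(f^\circ,s^\circ)$ is a constant run of the perturbed iteration in Lemma 2.1. The TV subgradients have length at most one at each stencil. Together with Proposition 3.4(a), this gives $\|s^\circ\|\le Cn/\sqrt\beta$.

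Write $G=\gamma_0G_0$, where $G_0=\nabla^T\nabla/4$ for the exact method and $G_0=I$ otherwise. In every case,

$$\gamma_0\ge4\beta,\qquad G_0\preceq2I,\qquad \|G_0^{-1/2}\|\le Cn.$$

No two pixels of $S$ share an edge, so the $G_0$-norm is Euclidean on $\mathbb R^S$. Lemma 2.1 gives

$$\|f^k-f^\circ\|_{G_0}\le\|f^\circ\|+Cn/\beta\le\|f^\circ\|+CA/n.$$

Both $\|f^*\|$ and $\|f^\circ\|$ equal $A(\varrho+O(1/n))$, whereas $\|f^*-f^\circ\|=A(\sqrt2\varrho+O(1/n))$. Therefore

$$\|f^k-f^*\|\ge\big(1-1/\sqrt2-O(1/n)\big)\|f^*\|.$$

The coefficient exceeds $1/4$ for large $n$. $\square$

**THEOREM 4.2.** *For every scanner there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $g$ be given by (1.1) for any image $f^\dagger$ and any $\sigma>0$. For every $\lambda>0$ and each of the three iterations, with any fixed admissible parameters, there is $c'>0$ such that*

$$\mathbb E\operatorname{dist}(f^k,\mathrm{Sol}(g))\ge c'k^{-\gamma}\quad(k\ge1),\qquad \gamma=2^{-n^c}.$$

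*The bound remains valid if the expectation is restricted to data with a unique minimizer.*

*Proof.* Fix $A$ as in Lemma 4.1, and choose $\xi_0$ with $\Lambda\xi_0=1\in\mathbb C$. Consider perturbations in the ball of radius $\tau^2$ around $\tau\xi_0$, and let $\tau\to0$ with everything else fixed.

By (4.2) and Proposition 3.4(c), both inputs $Z_\pm$ equal $\tau+O(\tau^2)$. Hence $o_\pm=\tau^{2^d}(1+o(1))$, uniformly on the ball. There is thus $\tau_0\in(0,1)$ such that

$$0<o_\pm\le\tau^{2^{d-1}}\qquad(0<\tau\le\tau_0).$$

Given $k$, take $\tau=\tau_0k^{-2^{1-d}}$. By Lemma 4.1, the minimizer is unique and the error is at least $A/4$ throughout a data ball of radius $A\tau^2$. All these balls lie in a fixed bounded set, where the density of $g$ has a positive lower bound. The expectation is therefore at least $c'k^{-4M2^{-d}}$. Finally, $4M2^{-d}\le2^{-n^c}$ for $c=c_1/2$ and large $n$. $\square$

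For the converse, we use two published results.

- *Quantifier elimination* [3, Theorem 14.16]. Consider a first-order formula over the reals with boundedly many quantifier blocks, at most $p$ variables, and at most $p$ polynomials of bounded degree. It is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $2^{p^{O(1)}}$.
- *Anticoncentration* [6]. If $\pi\ne0$ is a polynomial of degree at most $D$ and $g$ is a nondegenerate Gaussian vector, then $\mathbb P(|\pi(g)|\le t)\le C't^{1/D}$, with $C'$ independent of $t>0$.

**THEOREM 4.3.** *For every scanner there is $C$ with the following property. Let $n\ge2$, let $g$ be given by (1.1) with $\sigma>0$, and run GDSB with $\alpha(\mu\nabla^T\nabla+\lambda P^TP)\prec I$. Then, for some $C'$ independent of $k$,*

$$\mathbb E\operatorname{dist}(f^k,\mathrm{Sol}(g))\le C'k^{-\gamma'}\quad(k\ge1),\qquad \gamma'=2^{-n^C}.$$

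*Proof.* Here $C'$ may depend on everything except $g$ and $k$. Put $R=1+\|g\|^2$. Minimizers have norm at most $C'R$, and their multipliers are bounded. Comparing the run with a fixed point in (2.2) gives $\|f^k\|\le C'R$ and

$$\sum_k\big(\|f^{k+1}-f^k\|_G^2+\|s^{k+1}-s^k\|^2\big)\le C'R^2.$$

Comparing the run with its own shift shows that the summands are nonincreasing. Thus both $\|Kf^k-z^{k+1}\|$ and $\|Q'(f^k)+K^Tq\|$ are at most $C'Rk^{-1/2}$, where $q=Kf^k+s^k-z^{k+1}\in\partial\Phi(z^{k+1})$. Since $\Phi$ is Lipschitz, convexity gives

$$E_g(f^k)-\min E_g\le C'R^2k^{-1/2}. \tag{4.3}$$

For $t>0$, define

$$\operatorname{gap}(g,t)=\min\{E_g(f)-\min E_g:\operatorname{dist}(f,\mathrm{Sol}(g))\ge t\}>0.$$

After introducing variables for the lengths $|\nabla f(x)|$, its graph is described by a formula of the type above with $p=O(n^2)$. The graph has empty interior. At each of its points, therefore, some nonzero polynomial of the quantifier-free description vanishes. Their product $\mathcal P$ is nonzero, has degree at most $D=2^{n^{O(1)}}$, and satisfies

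$$\mathcal P(g,t,\operatorname{gap}(g,t))=0.$$

Since the gap is positive, we may divide by a power of the last variable and assume $\mathcal P(g,t,0)\not\equiv0$. Let $t^j\pi(g)$, with $\pi\ne0$ and $j\le D$, be its lowest term in $t$.

Take $t=k^{-1/(2D+2)}$. If $\operatorname{dist}(f^k,\mathrm{Sol}(g))\ge t$, then (4.3) gives $\operatorname{gap}(g,t)\le C'R^2t^{D+1}$. It follows that $|\mathcal P(g,t,0)|\le C'R^{3D}t^{D+1}$, and hence that $|\pi(g)|\le C'R^{3D}t$. This event has probability at most

$$\mathbb P(R^{3D}>t^{-1/2})+\mathbb P(|\pi(g)|\le C't^{1/2})\le C't^{1/(2D)}.$$

The distance is always at most $C'R$. By the Cauchy–Schwarz inequality, its mean is at most $C't^{1/(4D)}$, which proves the claim. $\square$

### 4.2. Typical noise and arbitrary stable methods

For a general image, the slow data in Theorem 4.2 may be very unlikely. For the image constructed in Section 3 they are typical, and the obstruction extends beyond split Bregman iterations.

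**THEOREM 4.4.** *For every scanner there are $c,C>0$ with the following property. Fix $\lambda>0$. For each sufficiently large $n$, there is a real-valued image $f^\dagger$ such that the following hold under (1.1) whenever $0<\sigma\le n^{-C}$.*

*(a) With probability $1-o(1)$, the minimizer $f^*$ is unique, and all three iterations, for all admissible parameters with penalties at least $1/n$, satisfy*

$$\|f^k-f^*\|\ge\tfrac14\|f^*\|\qquad\text{for all }k\le\sigma^{-2^{n^c}}.$$

*(b) Every map $\mathcal A:\mathbb R^M\to\mathbb R^N$ with Lipschitz constant at most $2^{n^c}$ satisfies*

$$\mathbb P\big(\|\mathcal A(g)-f^*\|\le0.7\|f^*\|\text{ for some }f^*\in\mathrm{Sol}(g)\big)\le\tfrac12+o(1).$$

*The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $\sigma$ and $\mathcal A$.*

*Proof.* Use Lemma 4.1 with $A=n^3$, and choose $Pf^\dagger=Ag_0$. Then $g=A(g_0+\tau\xi)$ with $\tau=\sigma/A$. Every factor $\mathcal O(1)$ is now polynomial in $n$ and independent of $\tau$. We take $C$ so large that each term $\mathcal O(\tau)$ below is at most $\sqrt\tau\le1/n$. For $\|\xi\|\le n$, (4.2) and Proposition 3.4(c) give

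$$|o_\pm|\le\tau^{2^{d-1}},\qquad |a_+-a_-|+|Z_+-Z_-|=\mathcal O(\tau^{2^{d-2}}). \tag{4.4}$$

By (4.1), for $W_0\ne0$,

$$\arg W_d=2^d\big(\arg W_0+\vartheta(a,W_0)\big)\pmod{2\pi},$$

where

$$\vartheta=\sum_{j<d}2^{-j-1}\arg\big(1+R(a,W_j)/W_j^2\big).$$

The gradient of $\vartheta$ is bounded by an absolute constant. Indeed, $R/W^2$ has bounded gradient, and $(a,W_j)\mapsto(a,W_{j+1})$ is $1$-Lipschitz in the maximum norm for small $W_j$. Put $\theta_\pm=\arg Z_\pm+\vartheta(a_\pm,Z_\pm)$. Then $o_\pm$ has the sign of $\cos(2^d\theta_\pm)$.

We show that this phase oscillates rapidly along most lines in one direction. By Proposition 3.4(d), there is a unit vector $e$ such that $\ell=\Lambda e$ is real and positive, with $1/\ell=\mathcal O(1)$. Likewise $1/\|\operatorname{Im}\Lambda\|=\mathcal O(1)$. Write $\xi=\xi_\perp+te$ with $\xi_\perp\perp e$, and let $\mathcal G$ be the event

$$\|\xi_\perp\|\le n/2,\qquad |t|\le n/2,\qquad |\operatorname{Im}\Lambda\xi_\perp|\ge\|\operatorname{Im}\Lambda\|/n.$$

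Since $M\le Cn$ and $\operatorname{Im}\Lambda e=0$, this event has probability $1-o(1)$.

Fix $\xi_\perp$ satisfying these conditions. The derivative bounds in Proposition 3.4 give

$$Z_+/\tau=\Lambda\xi+\mathcal O(\tau),\qquad \frac{d}{dt}(Z_+/\tau)=\ell+\mathcal O(\tau).$$

Therefore

$$\theta_+'(t)=b(t)+\mathcal O(\tau),\qquad b(t)=-\frac{\ell\operatorname{Im}\Lambda\xi_\perp}{|\Lambda\xi|^2}.$$

Both $1/b$ and its derivative are $\mathcal O(1)$. In particular, $1=\theta_+'/b+\mathcal O(\tau)$.

Let $\psi$ be a $2\pi$-periodic step function with mean zero and $|\psi|\le1$. Let $u$ be an $L$-Lipschitz function of $\xi$ with $|u|\le1$. Insert the last identity into the Gaussian integral over $t$ of $\psi(2^d\theta_+)u$. The function $\psi(2^d\theta_+)\theta_+'$ has a primitive bounded by $\pi2^{-d}$. Integrating by parts and then averaging over $\xi_\perp$ gives

$$\big|\mathbb E[\mathbf 1_{\mathcal G}\,\psi(2^d\theta_+)\,u]\big|\le\mathcal O(\tau)+2^{-d}\,\mathcal O(1+L). \tag{4.5}$$

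First take $u=1$, and let $\psi$ be the indicator of $\{|\cos|\le1/n\}$ minus its mean. It follows that $|\cos(2^d\theta_+)|>1/n$ with probability $1-o(1)$. On $\mathcal G$, (4.4) also gives

$$2^d|\theta_+-\theta_-|=2^d\,\mathcal O(\tau^{2^{d-2}-1})<1/n$$

for compatible choices of the arguments. Hence $o_+o_->0$ with probability $1-o(1)$. Lemma 4.1 and (4.4) prove (a), with $c=c_1/2$.

For (b), put $\varepsilon=\operatorname{sign}\cos(2^d\theta_+)$ and $\hat v=-v/\|v\|$. On the event just obtained,

$$\|f^*\|/A=\varrho+o(1),\qquad \varepsilon\langle f^*,\hat v\rangle/A=\varrho/\sqrt2+o(1).$$

Let $u$ be $100\langle\mathcal A(g),\hat v\rangle/A$, truncated to $[-1,1]$. Its Lipschitz constant in $\xi$ is at most $100\cdot2^{n^c}$. If $\|\mathcal A(g)-f^*\|\le0.7\|f^*\|$, then

$$\varepsilon\langle\mathcal A(g),\hat v\rangle/A\ge(1/\sqrt2-0.7)\varrho-o(1)>0.01,$$

so $\varepsilon u=1$. In all cases $\varepsilon u\ge-1$. If $p$ is the probability in (b), then (4.5) with $\psi=\operatorname{sign}\cos$ gives $2p-1\le o(1)$. $\square$

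**REMARK 4.5.** *The probability $1/2$ is optimal for this image. By (4.5) with $u=1$, each sign has probability $1/2+o(1)$, so the constant map $\mathcal A=AF_+$ attains it. The map in (b) may depend on the scanner, $\lambda$, $\sigma$ and $f^\dagger$, and no bound on its running time is assumed.*

## 5. Conclusions

For the scanners and isotropic TV considered here, the two conclusions of the GDSB theorem of Chen and Xu admit very different improvements. Under a strict step-size condition and Gaussian noise, the mean energy error is $O(k^{-1/2})$ by (4.3). The best exponent for the mean image error is $2^{-n^{\Theta(1)}}$, whatever the underlying image. Neither splitting the data term nor solving the linear system exactly removes the lower bound. On a suitable image, every method that reliably approximates the minimizer must have an exponentially large Lipschitz constant in a power of $n$.

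These results are asymptotic. The required grid size grows rapidly with the number of views, and the constant $c'$ in Theorem 4.2 can be extremely small. They are therefore consistent with the good reconstructions reported in [7]. We have not treated two views, other boundary conditions, or a number of views that grows with $n$.

## REFERENCES

[1] A. Alpers and P. Gritzmann. On stability, error correction, and noise compensation in discrete tomography. *SIAM J. Discrete Math.*, 20:227–239, 2006.

[2] A. Bastounis, A. Hansen, and V. Vlačić. The extended Smale's 9th problem. arXiv:2110.15734, 2021.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[4] J. Borwein, G. Li, and M. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.*, 27:1–33, 2017.

[5] J. Cai, S. Osher, and Z. Shen. Split Bregman methods and frame based image restoration. *Multiscale Model. Simul.*, 8:337–369, 2009.

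[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

[7] C. Chen and G. Xu. The linearized split Bregman iterative algorithm and its convergence analysis for robust tomographic image reconstruction. Preprint.

[8] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.

[9] J. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17:806–821, 2006.

[10] R. Gardner, P. Gritzmann, and D. Prangenberg. On the computational complexity of reconstructing lattice sets from their X-rays. *Discrete Math.*, 202:45–71, 1999.

[11] T. Goldstein and S. Osher. The split Bregman method for L1-regularized problems. *SIAM J. Imaging Sci.*, 2:323–343, 2009.

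[12] L. Hajdu and R. Tijdeman. Algebraic aspects of discrete tomography. *J. Reine Angew. Math.*, 534:119–128, 2001.

[13] T. Miltzow and R. Schmiermann. On classifying continuous constraint satisfaction problems. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[14] J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[15] S. Tarasov and M. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 156:2070–2078, 2008.
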